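# No Obtuse Angles, No Exhaustive Search: Robust Rank-One NMF in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the line through the origin that minimizes the sum of distances to the rows of a non-negative matrix can be computed in polynomial time. More generally, for every fixed rational $z>0$ we give a deterministic $(1+\varepsilon)$-approximation for rank-one Non-negative Matrix Factorization (NMF) under distances to the power of $z$. Its running time is polynomial in the input length and in $\log(1/\varepsilon)$. For the robust range $1\le z<2$, the previous schemes, including that of Feldman and Tassa [8], take time exponential in $\mathrm{poly}(1/\varepsilon)$.

The problem is not convex in this range. We prove that it becomes convex after one guess from a list of polynomial length, and after fixing a *constant* number of real parameters. This constant is independent of the data, the dimension and the accuracy.

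All we need is that no two rows form an obtuse angle. For $z<2$, the problem becomes NP-hard if slightly obtuse angles are allowed, or if the line is replaced by a plane.

## 1. INTRODUCTION

Word counts, pixel intensities and adjacency matrices have non-negative entries. The simplest summary of such data is one non-negative direction, of which every row is roughly a multiple. When the error is the sum of squared distances, the Perron–Frobenius theorem supplies the best direction: it is a leading singular vector.

Squared distances are sensitive to outliers, so they are often replaced by plain distances [13, 15]. The singular vector is then no longer optimal, and the cost may have many local minima. For the rows of the identity matrix, each coordinate axis is a strict minimum, while the line spanned by their average is a worst line.

Feldman and Tassa [8] approximate the optimal line by an exhaustive search on a small subset of the rows. Their analysis uses the non-negativity of the *solution*, as a constraint, but not that of the *data*. We ask what the latter is worth. Does non-negative data remove the need for an exponential search, even when there is no eigenvalue problem to solve? We prove that it does.

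### 1.1 Problem Statement

**Optimal constrained subspace.** We use the terminology of [8]. Let $P=\{a_1,\dots,a_n\}$ be the rows of a rational $n\times d$ matrix $A$, all non-zero, and let $|A|$ be the bit length of $A$. For a subspace $S$ put
$$\mathrm{cost}_z(P,S)=\sum_i \mathrm{dist}(a_i,S)^z .$$
Given a convex cone $L$, the *optimal $(L,k,z)$-subspace* minimizes this cost among the $k$-dimensional subspaces that have a basis in $L$. We write $\mathrm{Sp}(u)$ for the line spanned by $u$. Throughout, $z>0$ is a fixed rational.

**Rank-one NMF.** Here $A$ is non-negative, $k=1$, and $L$ is the non-negative orthant $L_{\ge0}$. The rows have non-negative projections on any feasible line, so both factors are non-negative.

**Non-obtuse sets.** We call $P$ *non-obtuse* if $\langle a_i,a_j\rangle\ge0$ for all $i,j$. Examples are non-negative vectors, and positive semidefinite matrices under the trace inner product.

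### 1.2 Related Work

**Approximation schemes.** Shyamalkumar and Varadarajan [21] approximate the unconstrained optimal subspace in time $nd\cdot\exp(\mathrm{poly}(k/\varepsilon))$. Feldman and Tassa [8] treat lines in a cone. For $1\le z<2$, Clarkson and Woodruff [6] obtain time
$$O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(k/\varepsilon)+\exp(\mathrm{poly}(k/\varepsilon)),$$
and prove NP-hardness when $k$ is part of the input. Bhaskara et al. [3] handle many other constraints. All these bounds remain exponential in $1/\varepsilon$ for $k=1$. We know of no earlier scheme for non-negative data and $z<2$ that is even polynomial in $1/\varepsilon$. Reweighted least squares has global guarantees under assumptions on the inliers and outliers [15].

**Non-negative data.** Non-negativity does not make every such problem easy. Rank-one NMF under the entrywise $\ell_1$ error is NP-hard [20], and so is rank-two NMF under the Frobenius error [22]. On the positive side, certain quadratic programs with a sign pattern have exact convex relaxations [12], and certain operator norms of non-negative matrices can be computed by a power iteration [4]. Polynomials with non-negative coefficients can be maximized over the sphere, up to an additive error, in quasi-polynomial time [2].

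**Sobolev inequalities.** Our tools come from analysis. For operators that preserve positivity, a Sobolev inequality implies pointwise bounds [23] and bounds on the number of small eigenvalues [9, 16, 17]. Lemma 3.5 adapts the frequency splitting proof of refined Sobolev inequalities [5, 10], in the form that Rumin used for families of functions [19]. Those results concern the values of a function. We need bounds on inner products with the input rows, and we prove them directly.

### 1.3 Our results

**Polynomial time for every power.** Let $P$ be non-obtuse. We compute, in time $\mathrm{poly}(|A|,\log(1/\varepsilon))$, a non-negative combination of the rows whose span is a $(1+\varepsilon)$-approximation to the best of all lines (Theorem 4.4). It therefore approximates the optimal $(L,1,z)$-subspace for every convex cone $L\supseteq P$ at once. The case $z\ge2$ follows quickly from known ideas. The main contribution is the case $z<2$.

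**Large inputs.** Applying the algorithm to a coreset gives a fully polynomial scheme whose time is nearly linear in the number of rows (Corollary 4.5).

**Limits.** For $z<2$, neither the condition on the angles nor the condition $k=1$ can be dropped, unless $\mathrm P=\mathrm{NP}$ (Theorem 5.1).

The degree of our polynomial is an enormous absolute constant. The result determines the complexity of the problem, but does not give a practical solver.

### 1.4 Overview and organization

Section 2 removes the constraint, settles $z\ge2$, and outlines the approach. Section 3 proves the main technical result, a Sobolev inequality together with a short list of vectors that controls it. Section 4 gives the algorithm, and Section 5 the hardness results. Section 6 concludes.

## 2. NON-OBTUSE SETS

### 2.1 Normalization

Put $p_i=a_i/\|a_i\|$ and $w_i=\|a_i\|^z/\sum_j\|a_j\|^z$. Up to a fixed factor, the cost of $\mathrm{Sp}(u)$ is
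$$f(u)=\sum_i w_i\left(1-\frac{\langle p_i,u\rangle^2}{\langle u,u\rangle}\right)^{z/2}.$$

The sine of the angle between lines is a metric. If all rows are collinear, the problem is trivial. Otherwise two of them form an angle whose sine $s$ is at least $2^{-\mathrm{poly}(|A|)}$, and hence
$$\min f\ge(s/2)^z\min_i w_i\ge2^{-\mathrm{poly}(|A|)}.$$
It thus suffices to minimize $f$ up to an additive error $\eta\in(0,1)$ in time $\mathrm{poly}(|A|,\log(1/\eta))$. This is what *polynomial time* means below. The set $P$ is non-obtuse until Section 5.

### 2.2 Moving a solution into the cone

Let $\mathrm{cone}(P)$ be the set of non-negative combinations of the rows.

**Lemma 2.1.** *Given a rational matrix $Y\succeq0$ of trace one, we can compute in polynomial time a non-zero rational $u\in\mathrm{cone}(P)$ such that*
$$f(u)\le\sum_iw_i(1-p_i^TYp_i)^{z/2}+\eta. \tag{1}$$

*Proof.* Choose rationals $0\le t_i\le\|Y^{1/2}a_i\|$ that approximate these upper bounds. Minimize $\|u\|^2$ subject to $\langle a_i,u\rangle\ge t_i$ for all $i$. A large multiple of $\sum_ja_j$ is feasible, and this convex quadratic program can be solved exactly in polynomial time [14].

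By the optimality conditions, $u=\sum_i\alpha_ia_i$ with $\alpha_i\ge0$, and $\|u\|^2=\sum_i\alpha_it_i$. Let $s_i$ be a unit vector with $\langle s_i,Y^{1/2}a_i\rangle=\|Y^{1/2}a_i\|$. Since $\|Y^{1/2}\|_F=1$,
$$\|u\|^2\le\Big\langle Y^{1/2},\sum_i\alpha_is_ia_i^T\Big\rangle_F\le\Big(\sum_{i,j}\alpha_i\alpha_j\langle s_i,s_j\rangle\langle a_i,a_j\rangle\Big)^{1/2}\le\|u\|.$$
The last step uses $\langle a_i,a_j\rangle\ge0$. So $\|u\|\le1$. If $u=0$, then all $t_i$ vanish and we replace $u$ by $a_1$. In both cases $\mathrm{dist}(a_i,\mathrm{Sp}(u))^2\le\|a_i\|^2-t_i^2$. This gives (1) when the $t_i$ have polynomially many correct bits. □

Taking $Y=vv^T/\|v\|^2$ moves any line $\mathrm{Sp}(v)$ into $\mathrm{cone}(P)$ at an extra cost of at most $\eta$. We may therefore ignore the constraint.

For $z\ge2$, the sum in (1) is convex in $Y$; it is the relaxation studied in [7]. Its minimum is at most $\min f$, and can be approximated by the ellipsoid method [11]. Lemma 2.1 then solves the problem.

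### 2.3 Approach: global optimality limits non-convexity

For $z<2$ the same sum is concave in $Y$, and another idea is needed. Expanding $f$ on the unit sphere gives a quadratic form, followed by terms that reward a large fourth moment of the numbers $\langle p_i,u\rangle$. No line beats the optimal one. Hence a vector with a large fourth moment must pay for it in the quadratic form. This is a Sobolev inequality, and we can write it down after guessing one number up to a factor of two.

Since $P$ is non-obtuse, the quadratic form also obeys a maximum principle. We combine the two facts to construct $O(n\log n)$ vectors, called *atoms*, such that a combination of $O(1)$ atoms roughly locates the optimum. The same argument shows that, in the region so located, the problem is non-convex in only $O(1)$ directions.

We solve for all other directions by convex programming. What remains is an analytic function of $O(1)$ variables, which we minimize by interpolation.

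## 3. A SOBOLEV INEQUALITY AND ITS ATOMS

From now on $0<z<2$ and $b=1-z/2$. Define
$$\chi(g)=\tfrac2z\big(1-(1-g^2)^{z/2}\big)-g^2,\qquad \zeta(g)=\tfrac12\chi'(g)=g\big((1-g^2)^{-b}-1\big).$$
The function $\chi$ is a power series in $g^2$ with non-negative coefficients, starting with $\frac b2g^4$. Therefore
$$g\zeta(g)\ge2\chi(g)\ge bg^4\qquad(-1<g<1), \tag{2}$$
and the second inequality also holds at $g=\pm1$. For $0\le s<1$ we have $(1-s)^b\le1-bs$ and $(1-s)^{-b}-1\le bs(1-s)^{-b-1}$. These give
$$g\zeta(g)\ge bg^4(1-g^2)^{-b},\qquad |\zeta'(g)|\le3b|g|^2(1-|g|^2)^{-b-1}. \tag{3}$$
The last bound holds for complex $|g|<1$ too, because $|\zeta'(g)|\le\zeta'(|g|)$.

### 3.1 The energy norm

Let $M=\sum_iw_ip_ip_i^T$, with largest eigenvalue $\lambda_0\in[1/n,1]$. On the unit sphere $f=1-\frac z2F$, where
$$F(u)=u^TMu+\sum_iw_i\chi(\langle p_i,u\rangle).$$
Fix a unit maximizer $u^*$ of $F$, and put
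$$g_i=\langle p_i,u^*\rangle,\qquad r_i=\sqrt{1-g_i^2},\qquad r=\min_ir_i .$$
We assume $r>0$, since the algorithm will try the lines through the rows separately. Let $\kappa^*=\sum_iw_ig_i\zeta(g_i)$.

**Definition 3.1.** For $\kappa>0$ let
$$H=I+\frac{\lambda_0I-M}{\kappa},\qquad \mu_i=\frac{bw_i}{\kappa},\qquad \|v\|_\mu=\Big(\sum_i\mu_i\langle p_i,v\rangle^4\Big)^{1/4}.$$
Write $\langle v,v'\rangle_H=v^THv'$ and $\|v\|_H^2=v^THv$. We call $\kappa$ *admissible* if $\kappa^*\le\kappa\le2\kappa^*$.

Note that $H\succeq I$, so $|\langle p_i,v\rangle|\le\|v\|_H$. We also define the Lagrangian
$$\mathcal L_\nu(u)=\tfrac12u^T(H-I+\nu I)u-\frac1{2\kappa}\sum_iw_i\chi(\langle p_i,u\rangle).$$

**Lemma 3.2.** *We have $b/n^2\le\kappa^*\le r^{-2}$. If $\kappa$ is admissible, then:*

*(i) $\|v\|_\mu^4\le2\|v\|_H^4$ for every $v\in\mathbb R^d$.*

*(ii) $\|u^*\|_H^2\le2$ and $\sum_i\mu_ig_i^4r_i^{-2b}\le1$.*

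*(iii) $\nabla\mathcal L_{\nu^*}(u^*)=0$ for some $\nu^*\in[1/4,1]$.*

*Proof.* There is a Lagrange multiplier $\lambda$ with
$$\lambda u^*=Mu^*+\sum_iw_i\zeta(g_i)p_i .$$
Thus $\lambda=u^{*T}Mu^*+\kappa^*$. By (2), $F(u^*)\le\lambda-\kappa^*/2$. Also $F(u^*)\ge\lambda_0$, as $\chi\ge0$. Hence
$$\lambda_0+\kappa^*/2\le\lambda\le\lambda_0+\kappa^*,\qquad F(u^*)\le\lambda_0+\kappa^*/2 .$$
For every unit $v$, global optimality now gives
$$\frac b2\sum_iw_i\langle p_i,v\rangle^4\le F(v)-v^TMv\le\frac{\kappa^*}2+v^T(\lambda_0I-M)v. \tag{4}$$
For a leading eigenvector $v$ of $M$, Jensen's inequality and (4) yield $\kappa^*\ge b\lambda_0^2\ge b/n^2$. The bound $\kappa^*\le r^{-2}$ is immediate from the definition.

Dividing (4) by $\kappa/2$ gives $\|v\|_\mu^4\le2\|v\|_H^2\|v\|^2$ for all $v$, which implies (i). Next,
$$\|u^*\|_H^2=1+(\lambda_0-\lambda+\kappa^*)/\kappa\le2,$$
and the second part of (ii) follows from (3). For (iii) take $\nu^*=(\lambda-\lambda_0)/\kappa$. □

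For the rest of this section $\kappa$ is admissible. In particular,
$$\sum_i\mu_i\le n^2,\qquad\|H-I\|\le n^2/b. \tag{5}$$

### 3.2 Atoms

Let $\gamma=1+\lambda_0/\kappa$. Suppose that $\gamma I-\sum_lc_lp_lp_l^T$ is positive definite, with all $c_l\ge0$. Expand its inverse $X$ in a Neumann series. Since $P$ is non-obtuse, every term contributes non-negatively to $p_i^TXp_j$, so
$$p_i^TXp_j\ge\langle p_i,p_j\rangle/\gamma\ge0 . \tag{6}$$
This is the only use of the angle condition in Sections 3 and 4.1–4.2.

The matrix $H$ has this form. Put $h=H^{-1}\sum_jp_j$ and $\omega_i=\langle p_i,h\rangle$. Then $1/\gamma\le\omega_i\le n$. Define the seminorm
$$|v|_\omega=\max_i|\langle p_i,v\rangle|/\omega_i .$$

**Definition 3.3 (Atoms).** For $\tau>0$ let
$$V_i(\tau)=\min(\tau^2\omega_i^2,1),\qquad B_\tau=\sum_i\mu_iV_i(\tau)p_ip_i^T,$$
$$X_\tau=(H+B_\tau)^{-1},\qquad T_\tau=X_\tau B_\tau .$$
The set $\mathcal D$ of *atoms* consists of the vectors
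$$\psi_i=H^{-1}p_i\qquad\text{and}\qquad\psi_{i,\tau}=\frac{T_\tau H^{-1}p_i}{\tau\omega_i},$$
where $1\le i\le n$ and $\tau$ is a power of two in $[1/(4n^2),\,1+1/\kappa]$.

There are $O(n\log n)$ atoms. The map $T_\tau=I-X_\tau H$ acts as a low-pass filter. It is self-adjoint for $\langle\cdot,\cdot\rangle_H$, with eigenvalues in $[0,\min(1,\|B_\tau\|)]$. In particular,
$$\langle\psi_i,v\rangle_H=\langle p_i,v\rangle,\qquad\langle\psi_{i,\tau},v\rangle_H=\frac{\langle p_i,T_\tau v\rangle}{\tau\omega_i}. \tag{7}$$

Since $\mu_iV_i(\tau)\le w_i/\kappa$, inequality (6) applies to $X_\tau$. It yields the *maximum principle*
$$\Big|X_\tau\sum_j\mu_jV_j(\tau)c_jp_j\Big|_\omega\le\max_j\frac{|c_j|}{\omega_j}. \tag{8}$$
Indeed, if $|c_j|\le\omega_j$ for all $j$, then the inner product of this vector with $p_i$ has absolute value at most
$$p_i^TX_\tau B_\tau h=\omega_i-\sum_jp_i^TX_\tau p_j\le\omega_i .$$
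A special case of (8) is $|T_\tau v|_\omega\le|v|_\omega$.

**Lemma 3.4.** *Every atom $\psi$ satisfies $\|\psi\|_H\le\Theta_0:=804$.*

*Proof.* Clearly $\|\psi_i\|_H\le1$. By (7) it remains to bound
$$\Theta=\sup\big\{|T_\tau v|_\omega/\tau\;:\;\tau>0,\ \|v\|_H\le1\big\}.$$
This supremum is finite, because for fixed data $\|T_\tau\|=O(\min(1,\tau^2))$. We bound it in terms of itself by comparing the scales $\tau$ and $8\tau$. Unprimed symbols refer to $\tau$, and primed symbols to $8\tau$.

Let $\|v\|_H\le1$, $y=Tv$ and $\bar y=v-y$. Both $y$ and $\bar y$ have $H$-norm at most one, and $Hy=B\bar y$. Put $q=y-T'y$. Then
$$q=X'Hy=X'B\bar y=\frac1{64}T'\bar y+X'\sum_j\mu_j\Big(V_j-\frac{V_j'}{64}\Big)\langle p_j,\bar y\rangle p_j .$$
The $j$th term of the sum vanishes if $8\tau\omega_j\le1$. Otherwise $V_j'=1$ and $0\le V_j-V_j'/64\le\tau\omega_j$. As $|\langle p_j,\bar y\rangle|\le1$, the definition of $\Theta$ and (8) give
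$$|q|_\omega\le\tau(\Theta/8+1).$$

Next let $S=\{j:|\langle p_j,y\rangle|>400\tau\omega_j\}$. Split
$$T'y=X'\sum_j\mu_jV_j'\langle p_j,y\rangle p_j=y_1+y_2,$$
where $y_2$ collects the terms with $j\in S$. By (8), $|y_1|_\omega\le400\tau$. By Cauchy–Schwarz,
$$y_2^T(H+B')y_2\le\Big(\sum_{j\in S}\mu_jV_j'\langle p_j,y\rangle^2\Big)^{1/2}(y_2^TB'y_2)^{1/2}.$$
For $j\in S$ we have $V_j'\le64\tau^2\omega_j^2\le\langle p_j,y\rangle^2/2500$. Lemma 3.2(i) therefore gives
$$\|y_2\|_H^2\le\sum_{j\in S}\mu_jV_j'\langle p_j,y\rangle^2\le\frac{\|y\|_\mu^4}{2500}\le\frac2{2500}<\frac1{32^2}.$$
Hence $|T'y_2|_\omega\le8\tau\Theta/32$.

Finally, $y=T'y+q=T'y_1+T'y_2+T'q+q$. Since $T'$ does not increase $|\cdot|_\omega$,
$$|y|_\omega/\tau\le400+\Theta/4+2(\Theta/8+1)=402+\Theta/2 .$$
Taking the supremum gives $\Theta\le804$. □

### 3.3 Approximating an arbitrary vector

The next lemma says that a large fourth moment is always detected by a single atom.

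**Lemma 3.5.** *Let $v_1,\dots,v_N\in\mathbb R^d$ and $\beta^2=\max_{\psi\in\mathcal D}\sum_l\langle\psi,v_l\rangle_H^2$. Then*
$$\sum_i\mu_i\Big(\sum_l\langle p_i,v_l\rangle^2\Big)^2\le87\,\beta^2\sum_l\|v_l\|_H^2 .$$

*Proof.* Let $U$ have columns $v_l$. Put $G_i=\|U^Tp_i\|$ and $E=\mathrm{tr}(U^THU)$. By (7),
$$G_i\le\beta,\qquad\|(T_\tau U)^Tp_i\|\le\beta\tau\omega_i$$
for every $\tau$ used in $\mathcal D$. By (5), the indices with $G_i\le\beta/n$ contribute at most $(\beta/n)^2\sum_i\mu_iG_i^2\le\beta^2E$.

For the other indices, let $R_\tau=U-T_\tau U=X_\tau HU$, and let
$$E_\tau=\mathrm{tr}(U^THX_\tau HU)\in[0,E].$$
Expanding $(X_{\tau/2}-X_\tau)(H+B_{\tau/2})(X_{\tau/2}-X_\tau)\succeq0$ gives
$$X_{\tau/2}-X_\tau\succeq X_\tau(B_\tau-B_{\tau/2})X_\tau .$$
Thus
$$E_{\tau/2}-E_\tau\ge\frac34\sum_{i:\,\tau\omega_i\le1}\mu_i\tau^2\omega_i^2\|R_\tau^Tp_i\|^2. \tag{9}$$
The left sides, summed over all powers of two, total at most $E$.

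If $G_i>\beta/n$, choose the power of two $\tau$ with $G_i/4<\beta\tau\omega_i\le G_i/2$. Then $1/(4n)<\tau\omega_i\le1/2$, so this $\tau$ is used in $\mathcal D$. It follows that $\|R_\tau^Tp_i\|\ge G_i/2$, and the corresponding term in (9) is at least $3\mu_iG_i^4/(256\beta^2)$. These indices therefore contribute at most $\frac{256}3\beta^2E$. □

**Definition 3.6 (Centroid set).** Let $\delta=10^{-4}$ and $\beta_0=\delta^2/14$. The *centroid set* $\Gamma(\kappa)$ consists of all sums of at most $2\Theta_0^2/\beta_0^2$ vectors of the form $\pm(\beta_0/\Theta_0^2)\psi$ with $\psi\in\mathcal D$.

This set has size $n^{O(1)}$. Unlike the centroid sets of [8], its size does not depend on $\varepsilon$.

**Theorem 3.7.** *Let $\kappa$ be admissible. Then:*

*(i) For every $v$ with $\|v\|_H^2\le2$ there is $u_0\in\Gamma(\kappa)$ with $\|v-u_0\|_\mu\le\delta$.*

*(ii) If $v_1,\dots,v_N$ are orthonormal for $\langle\cdot,\cdot\rangle_H$, then*
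$$\sum_i\mu_i\Big(\sum_l\langle p_i,v_l\rangle^2\Big)^2\le87\,\Theta_0^2N .$$

*Proof of (i).* We use the perceptron argument. Start with $u_0=0$. While some $\psi\in\pm\mathcal D$ has $\langle\psi,v-u_0\rangle_H\ge\beta_0$, add $(\beta_0/\Theta_0^2)\psi$ to $u_0$. By Lemma 3.4, each step decreases $\|v-u_0\|_H^2$ by at least $\beta_0^2/\Theta_0^2$. So the process stops at some $u_0\in\Gamma(\kappa)$. Lemma 3.5 with $N=1$ then gives $\|v-u_0\|_\mu^4\le174\beta_0^2\le\delta^4$.

*Proof of (ii).* By Bessel's inequality and Lemma 3.4, we have $\beta\le\Theta_0$ in Lemma 3.5. □

The triangle inequality alone would give a bound of order $N^2$ in (ii). The improvement to order $N$ is what limits the number of non-convex directions.

## 4. THE ALGORITHM

A *guess* is a tuple $(\kappa,j,\rho,u_0)$ with $u_0\in\Gamma(\kappa)$. It is *correct* if $\kappa$ is admissible and
$$r_j=r,\qquad r/2<\rho\le r,\qquad\|u^*-u_0\|_\mu\le\delta,$$
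where the sign of $u^*$ is chosen so that $g_j\ge0$. By Lemma 3.2(ii) and Theorem 3.7(i), there is a correct guess in which $\kappa$ and $\rho$ are powers of two. The entries $j$ and $\rho$ serve to handle the singularities of $f$ at the input rows.

In Sections 4.1 and 4.2 the guess is correct.

### 4.1 Convexity in all but a few directions

Put $e=p_j$, $y_i=p_i-\langle p_i,e\rangle e$ and $\rho_i=\max(\rho,\|y_i\|/2)$. The triangle inequality for sines gives $\|y_i\|\le r_i+r$ and $r_i\le\|y_i\|+r$. Hence
$$\rho_i\le r_i\le4\rho_i .$$
Let $I_0=\{i:\rho_i\le1/8\}$. For $i\in I_0$ we have $g_i^4\ge9/16$, so Lemma 3.2(ii) implies
$$\sum_{i\in I_0}\mu_i\rho_i^{-2b}\le32. \tag{10}$$

The following convex set contains $u^*$:
$$\mathcal K=\big\{u:\ \|u-u_0\|_\mu\le2\delta,\ \ \langle p_i,u\rangle^2\le1-\rho_i^2/2\ \text{ for all }i\big\}.$$
By (3), every complex $g$ with $|g|^2\le1-\rho_i^2/2$ satisfies
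$$\frac{w_i}\kappa|\zeta'(g)|\le12\mu_i|g|^2\rho_i^{-2b-2}. \tag{11}$$

**Lemma 4.1.** *There is an absolute constant $m$ with the following property. From the guess we can compute in polynomial time a rational subspace $Z\subseteq e^\perp$, of codimension at most $m$ in $e^\perp$, such that*
$$v^T\nabla^2\mathcal L_\nu(u)\,v\ge\|v\|^2/16\qquad\text{for all }v\in Z,\ u\in\mathcal K,\ \nu\ge1/8 .$$

*Proof.* Define the quadratic form
$$Q(v)=12\sum_{i\in I_0}\mu_i\rho_i^{-2b-2}\langle y_i,v\rangle^2+10^5\sum_i\mu_i\langle p_i,u_0\rangle^2\langle p_i,v\rangle^2 .$$
Let $v\perp e$ and $u\in\mathcal K$, and apply (11). For $i\in I_0$ use $\langle p_i,v\rangle=\langle y_i,v\rangle$. For $i\notin I_0$ use $\rho_i^{-2b-2}\le8^4$ and $\langle p_i,u\rangle^2\le2\langle p_i,u_0\rangle^2+2\langle p_i,u-u_0\rangle^2$. By Cauchy–Schwarz and Lemma 3.2(i),
$$\sum_i\frac{w_i}\kappa\zeta'(\langle p_i,u\rangle)\langle p_i,v\rangle^2\le Q(v)+10^5\|u-u_0\|_\mu^2\|v\|_\mu^2\le Q(v)+\frac{\|v\|_H^2}{32}.$$
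Since $H-I+\nu I\succeq H/8$, it suffices to find $Z$ on which $Q(v)\le\|v\|_H^2/32$.

Suppose $v_1,\dots,v_N$ are $H$-orthonormal and $Q(v_l)\ge1/64$ for every $l$. Bessel's inequality gives
$$\sum_l\langle y_i,v_l\rangle^2\le y_i^TH^{-1}y_i\le4\rho_i^2 .$$
Also $\|u_0\|_\mu\le\|u^*\|_\mu+\delta\le2$. By (10), Cauchy–Schwarz and Theorem 3.7(ii),
$$\frac N{64}\le\sum_lQ(v_l)\le48\cdot32+4\cdot10^5\,\Theta_0\sqrt{87N}.$$
Thus $N$ is at most an absolute constant $m$. Equivalently, $H/64-Q$ has at most $m$ negative eigenvalues.

As $H\succeq I$, we can compute a rational symmetric matrix $C$ with
$$H/64-Q\preceq C\preceq H/32-Q .$$
Diagonalize the form $C$ on the rational subspace $e^\perp=a_j^\perp$ by symmetric Gaussian elimination. Let $Z$ be spanned by the basis vectors with non-negative diagonal entries. By Sylvester's law of inertia at most $m$ vectors are omitted, and $Q(v)\le\|v\|_H^2/32$ on $Z$. □

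### 4.2 An analytic family of lines through the optimum

Let $W$ be the orthogonal complement of $Z$ in $e^\perp$. A *parameter* is a triple
$$\theta=(\nu,s,t)\in\mathbb R\times\mathbb R\times W\cong\mathbb R^{m'},\qquad m'\le m+2,$$
where $W$ is given an orthonormal basis. For $x\in Z$ put
$$u(\theta,x)=(1-\rho^2s)e+\rho(t+x).$$
Then $u^*=u(\theta^*,x^*)$ with $\theta^*=(\nu^*,s^*,t^*)$, where $0\le s^*\le r^2/\rho^2<4$ and $\|t^*+x^*\|=r/\rho<2$. In particular $\theta^*\in[-4,4]^{m'}$.

Consider the program
$$\text{minimize }\ \mathcal L_\nu(u(\theta,x))\quad\text{over } x\in Z \text{ with } \|x\|\le3 \text{ and } u(\theta,x)\in\mathcal K. \tag{12}$$
Denote its solution by $x(\theta)$, and let $J(\theta)=f\big(u(\theta,x(\theta))\big)$. This is a Lyapunov–Schmidt reduction. The next lemma makes it quantitative, with
$$\sigma=\frac\delta{3n},\qquad K=\frac nb,\qquad\sigma_1=\frac{\sigma^2}{256K},\qquad\sigma_2=\frac{\sigma\sigma_1}{32K}.$$

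**Lemma 4.2.** *On the ball $\|\theta-\theta^*\|\le\sigma_2$ the following hold.*

*(i) Program (12) has a unique solution, and $J(\theta^*)=\min f$. The solution and $J(\theta)$ can be computed to $\ell$ bits in time $\mathrm{poly}(|A|,\log(1/\rho),\ell)$.*

*(ii) $J$ extends holomorphically to the complex ball of the same radius, where $|J|\le2$.*

*Proof.* Extend inner products bilinearly to complex vectors, keeping the Hermitian norm. Let $\Omega_\sigma$ be the set of complex $(\theta,x)$ with $\|\theta-\theta^*\|\le\sigma$ and $\|x-x^*\|\le\sigma$. On this set, $u=u(\theta,x)$ and $\Delta=u-u^*$ satisfy
$$\|\Delta\|\le3\sigma\rho,\qquad|\langle p_i,\Delta\rangle|\le\sigma\rho^2+2\sigma\rho\|y_i\|\le5\sigma\rho\rho_i,\qquad|\langle u^*,\Delta\rangle|\le5\sigma\rho^2. \tag{13}$$
Consequently,
$$|\langle p_i,u\rangle|^2\le g_i^2+11\sigma r_i^2\le1-r_i^2/2,\qquad|\langle u,u\rangle-1|\le11\sigma\rho^2 .$$
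So $|\langle p_i,u\rangle^2/\langle u,u\rangle|<1$ for all $i$. Hence $f(u(\theta,x))$ is holomorphic on $\Omega_\sigma$ and bounded there by $2$.

*Proof of (i).* At real points of $\Omega_\sigma$, (5) gives $\|\Delta\|_\mu\le\sqrt n\,\|\Delta\|\le\delta$, so $u\in\mathcal K$. The feasible set of (12) thus contains a ball of radius $\sigma$, and it lies in a ball of radius $3$. It is defined by explicit convex inequalities. Since $\nu\ge1/8$, the objective is $(\rho^2/16)$-strongly convex on it by Lemma 4.1. The ellipsoid method [11] therefore approximates the unique minimizer within the stated time. By Lemma 3.2(iii), $x(\theta^*)=x^*$.

*Proof of (ii).* Let $\Pi$ be the orthogonal projection on $Z$, and let
$$\Phi(\theta,x)=\rho^{-1}\Pi\,\nabla\mathcal L_\nu(u(\theta,x)).$$
This map is holomorphic on $\Omega_\sigma$ and vanishes at $(\theta^*,x^*)$. Subtracting its value there gives
$$\Phi=\nu x-\nu^*x^*+\rho^{-1}\Pi(H-I)\Delta-\rho^{-1}\sum_i\frac{w_i}\kappa\big(\zeta(\langle p_i,u\rangle)-\zeta(g_i)\big)\Pi y_i .$$
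By (11) and (13), the $i$th summand, with its factor $\rho^{-1}$, has norm at most $120\sigma\mu_i\rho_i^{-2b}$. Using (5) and (10),
$$\|\Phi\|\le\sigma\big(4+3n^2/b+120(32+64n^2)\big)\le K .$$

Let $\Lambda=\partial_x\Phi(\theta^*,x^*)$. Lemma 4.1 gives $\|\Lambda^{-1}\|\le16$. Cauchy's estimate gives $\|\partial_x\Phi\|\le2K/\sigma$ on $\Omega_{\sigma/2}$. By the Schwarz lemma,
$$\|\partial_x\Phi-\Lambda\|\le8K\sigma_1/\sigma^2=1/32\quad\text{on }\Omega_{\sigma_1},$$
$$\|\Phi(\theta,x^*)\|\le K\sigma_2/\sigma=\sigma_1/32\quad\text{for }\|\theta-\theta^*\|\le\sigma_2 .$$

For such $\theta$, the map $x\mapsto x-\Lambda^{-1}\Phi(\theta,x)$ is therefore a $\frac12$-contraction of the ball $\|x-x^*\|\le\sigma_1$ into itself. Its iterates from $x^*$ converge uniformly. So its fixed point is holomorphic in $\theta$, and real for real $\theta$. In the real case it is a feasible critical point of the convex program (12), and thus equals $x(\theta)$. Composing with $f$ proves (ii). □

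The remaining minimization uses a standard argument.

**Lemma 4.3.** *Fix $m'$. Let $J$ be holomorphic and bounded by $2$ on the polydisc of radius $4$ around $0\in\mathbb C^{m'}$, and real at real points. Suppose its values on $[-1,1]^{m'}$ can be computed to $\ell$ bits in time polynomial in $\ell$. Then a point that minimizes $J$ on this cube up to an error $\eta$ can be found in time polynomial in $\log(1/\eta)$.*

*Proof.* By Cauchy's estimate along lines through the origin, the Taylor polynomial of degree $D$ approximates $J$ on the cube within $4^{-D}$. Interpolation on the Chebyshev grid with $(D+1)^{m'}$ nodes has Lebesgue constant $O(\log D)^{m'}$. So with $D=O(\log(1/\eta))$, interpolation and rounding give a rational polynomial within $\eta/4$ of $J$.

In fixed dimension, systems of polynomial inequalities are decidable in time polynomial in their degree and bit length [18]. Bisection, first on the value and then on the cube, minimizes the polynomial up to $\eta/2$. □

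### 4.3 Computing the line

---

**Algorithm 1** ROBUSTLINE$(P,z,\eta)$

**Input:** A non-obtuse set $P$, a power $z\in(0,2)$, and $\eta\in(0,1)$.

**Output:** A vector $u\in\mathrm{cone}(P)$ with $f(u)\le\min f+4\eta$.

1. Set $r_0:=(\eta/2)^{2/z}$, and start a list of candidates with $a_1,\dots,a_n$.
2. For all powers of two $\kappa\in[b/n^2,\,2r_0^{-2}]$ and $\rho\in[r_0/2,\,1]$, all $j\le n$ and all $u_0\in\Gamma(\kappa)$:
   - (a) Compute $Z$ as in Lemma 4.1. Skip the guess if its codimension in $e^\perp$ exceeds $m$.
   - (b) Cover $[-4,4]^{m'}$ by cubes of half-side $\sigma_2/(5m')$.
   - (c) For each cube, rescale it to $[-1,1]^{m'}$ and apply Lemma 4.3 to $J$, obtaining $\hat\theta$. Add a rational approximation of $u(\hat\theta,x(\hat\theta))$ to the list. Skip the cube if a computation fails or exceeds the time bounds of Lemmas 4.2 and 4.3.
3. Select a non-zero candidate $v$ whose value $f(v)$ is within $\eta$ of the smallest in the list.
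4. Return the result of Lemma 2.1 for $Y=vv^T/\|v\|^2$.

---

The real numbers that describe a guess arise from the input by roots, a largest eigenvalue, and inverses of matrices that are at least $I$. They can be computed to any requested precision in polynomial time. Membership in $I_0$ can be decided exactly, since $\rho_i^2$ is rational.

**Theorem 4.4.** *Fix a rational $z>0$. There is a deterministic algorithm that gets a non-obtuse set $P\subset\mathbb Q^d$ and $\varepsilon\in(0,1)$, and returns a non-zero rational vector $u$ such that:*

*(i) $u\in\mathrm{cone}(P)$.*

*(ii) $\mathrm{cost}_z(P,\mathrm{Sp}(u))\le(1+\varepsilon)\,\mathrm{cost}_z(P,\mathrm{Sp}(v))$ for every non-zero $v\in\mathbb R^d$.*

*(iii) The running time is polynomial in $|A|$ and $\log(1/\varepsilon)$.*

*Proof.* Section 2.2 covers $z\ge2$. For $z<2$, by Section 2.1 it suffices to analyze Algorithm 1. Claim (i) holds by Step 4.

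Suppose $r\le r_0$, and let $r_j=r$. The distances from each $p_i$ to $\mathrm{Sp}(a_j)$ and to $\mathrm{Sp}(u^*)$ differ by at most $r_0$. Hence
$$f(a_j)\le\min f+2r_0^{\min(1,z)}\le\min f+\eta .$$

Suppose $r>r_0$. By the bounds on $\kappa^*$ in Lemma 3.2, Step 2 meets a correct guess. One of its cubes contains $\theta^*$. The concentric polydisc whose radius is four times the half-side lies in the ball of Lemma 4.2. So this cube is not skipped, and $J(\hat\theta)\le J(\theta^*)+\eta$. After rounding, the list has a candidate of value at most $\min f+2\eta$.

Steps 3 and 4 each add at most $\eta$, which proves (ii).

There are $n^{O(1)}\log^2(2/\eta)$ guesses and $O(\sigma_2^{-m'})=n^{O(1)}$ cubes per guess. Each cube takes polynomial time, which proves (iii). □

Woodruff and Yasuda [24] show the following for fixed $z\ge1$, $z\ne2$. In time $\tilde O(\mathrm{nnz}(A)+\mathrm{poly}(d))$ one can sample $\mathrm{poly}(1/\varepsilon)$ positively scaled rows that, with probability at least $9/10$, preserve the cost of every line up to a factor $1\pm\varepsilon$. Such a coreset is again non-obtuse, and its cone lies in $\mathrm{cone}(P)$. Applying Theorem 4.4 to it gives the following.

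**Corollary 4.5.** *Fix a rational $z\ge1$, $z\neq2$, and let $A$ be non-negative with entries of $O(\log(nd))$ bits. With probability at least $9/10$, a $(1+\varepsilon)$-approximate rank-one NMF of $A$ can be computed in time $\tilde O(\mathrm{nnz}(A))+\mathrm{poly}(d,1/\varepsilon,\log n)$.*

## 5. HARDNESS RESULTS

**Theorem 5.1.** *Fix a rational $z\in(0,2)$ and $c>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time $\mathrm{poly}(|A|,1/\varepsilon)$ computes a $(1+\varepsilon)$-approximation to either of the following:*

*(i) The optimal line of a set whose pairwise angles have cosine at least $-c$.*

*(ii) The optimal $(L_{\ge0},2,z)$-subspace of a non-negative matrix.*

*Proof of (i).* For $c_1,\dots,c_N\in\mathbb R^d$ let $q(x)=\sum_l\langle c_l,x\rangle^4$. It is NP-hard to approximate $q^*=\max_{\|x\|=1}q(x)$ within a factor $1+1/\mathrm{poly}(N,d)$ [1, Theorem 9.4]. Scale so that $\sum_l\|c_l\|^2=1$. Then $q^*\ge1/N^2$, so an inverse polynomial additive approximation is NP-hard too.

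Let $S=\sum_lc_lc_l^T$. Append $R$ copies of the columns of $((I-S)/R)^{1/2}$, for a large polynomial $R$. This changes $q^*$ by at most $1/R$. So we may assume $\sum_lc_lc_l^T=I$.

For $\alpha\in(0,1/2)$, $l\le N$ and $i\le D$, define the unit vectors
$$p_{li}=\alpha c_l+\sqrt{1-\alpha^2\|c_l\|^2}\;e_{li},$$
where the $e_{li}$ are new orthonormal directions. All cosines are at least $-\alpha^2$.

Let $u=(x,y)$ be a unit vector, with $y$ in the new coordinates. Then $\langle p_{li},u\rangle$ differs from $\alpha\langle c_l,x\rangle$ by at most $|y_{li}|$. The corresponding values of $(1-g^2)^{z/2}$ differ by at most $2|y_{li}|^{z/2}$. Since $\frac1D\sum_i|y_{li}|^{z/2}\le D^{-z/4}$,
$$\Big|\frac{\mathrm{cost}_z(P,\mathrm{Sp}(u))}D-\sum_l\big(1-\alpha^2\langle c_l,x\rangle^2\big)^{z/2}\Big|\le2ND^{-z/4}.$$
The sum is minimized over $\|x\|\le1$ at a unit vector, and its minimum is
$$N-\frac z2\alpha^2-\frac{zb}4\alpha^4q^*+O(\alpha^6).$$
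Choose $\alpha$ to be a small inverse polynomial, then $D$ a large polynomial, and round the points to rationals. An inverse polynomial relative approximation of the optimal cost now determines $q^*$ to the required accuracy.

*Proof of (ii).* Take an instance $p_1,\dots,p_n\in\mathbb R^d$ of (i), scaled so that all norms are at most one, with optimal cost $\mathrm{OPT}$. Let $\mathbf 1$ be the all-ones vector of $\mathbb R^{2d}$. Use the non-negative rows $(p_i,-p_i)+\mathbf 1$, and one more row $R\mathbf 1$.

Every plane that contains $\mathbf 1$ is spanned by two non-negative vectors. Since $(p_i,-p_i)\perp\mathbf 1$, the best such plane costs exactly $2^{z/2}\mathrm{OPT}\le2n$.

Because of the last row, an optimal plane forms an angle $O(n^{1/z}/R)$ with $\mathbf 1$. Rotating it to contain $\mathbf 1$ changes the distance to each other row by $O(\sqrt d\,n^{1/z}/R)$. So for a large polynomial $R$, the optimal cost equals $2^{z/2}\mathrm{OPT}$ up to any prescribed inverse polynomial error. □

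## 6. CONCLUSION

The best-fit line of non-negative data can be computed in polynomial time for every fixed rational power of the distance. For powers of at least two, the reason is an exact convex relaxation. For smaller powers, global optimality and a maximum principle confine the non-convexity to a constant number of directions.

We made no attempt to reduce the constants, and the main question left is to find an algorithm with a small exponent. It would also be interesting to know whether reweighted least squares, started from the atoms, always reaches a global optimum.
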